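# Hyperparameter Transfer for Multilinear Dense Associative Memories at the Capacity Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dense Associative Memory (DenseAM) with $N$ feature neurons and an energy of degree $n$ can hold order $N^{n-1}$ patterns. Existing hyperparameter transfer prescriptions for DenseAMs allow at most order $N$ patterns. We analyze training at the capacity scale, where hidden width, dataset size and batch size are all proportional to $N^{n-1}$. We treat every $n\ge3$, with self-interactions removed from the energy, isotropic Gaussian patterns, and any fixed number of steps of SGD or of Adam with a rescaled $\epsilon$. We prove that training converges to an explicit scalar process in which the weights move by order one. It follows that learning rates tuned over a compact range transfer across scale. For SGD the loss converges at rate $1/N$. We also prove that, at a small constant load, SGD from random weights learns to denoise order $N^{n-1}$ patterns to any prescribed accuracy in a number of steps independent of $N$. This order of patterns is optimal.

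## 1 Introduction

Large models are too costly to tune directly, so hyperparameters (HPs) are usually chosen on a small model and reused. The $\mu$P approach [1] justifies this by scaling the HPs so that training has a limit as the model grows.

Holtzman, Krotov and Hanin [2] brought this approach to DenseAMs [3]. Without biases, their network is
$$f(x)=s_2W^\top\sigma\big[s_1Wg(x)\big],\qquad W\in\mathbb R^{K\times N},\quad g=\tanh. \tag{1.1}$$
It is trained on $P$ patterns, in batches of size $B$, with the denoising loss
$$\mathcal L(W)=\frac1{2B}\sum_{\mu}\|f(x^\mu+\epsilon^\mu)-x^\mu\|^2,\qquad \epsilon^\mu\sim\mathcal N(0,\sigma_\epsilon^2I_N). \tag{1.2}$$
They propose scalings for $K,P,B\propto N$ and for $K\to\infty$ alone, find that the activations must be centered, and confirm transfer numerically. They leave the limiting dynamics open.

In both of these regimes $P=O(N)$, which is the order a classical Hopfield network already reaches. DenseAMs were designed to store many more patterns than that. We ask whether training has a limit, and whether HPs transfer, when the memory is actually dense.

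Subtracting the mean is no longer enough there. With $s_1=N^{-1/2}$ and $s_2=K^{-1/2}$, the overlap $f\cdot g/N$ equals $\sqrt{K/N}$ times the average of $z\sigma(z)$ over the preactivations, with or without centering. For $\mathrm{ReLU}^p$ this diverges once $K\gg N$. We use a stronger form of centering. Take $\sigma(z)=z^{n-1}/\sqrt{(n-1)!}$, expand (1.1), and delete every monomial in which a feature index is repeated. With $s_1=N^{-1/2}$ and $s_2=s_0K^{-1/2}$ the result is, up to a factor $1+O(1/N)$,
$$f_i(x)=\frac{s_0}{\sqrt{KM}}\sum_{k=1}^KW_{ki}\sum_{\substack{S\subset[N]\setminus\{i\}\\|S|=n-1}}\ \prod_{j\in S}W_{kj}\,g(x_j),\qquad M=\binom{N-1}{n-1}. \tag{1.3}$$
We call (1.3) the *multilinear DenseAM*. It has the $n$-body interaction of Gardner [4] and Abbott and Arian [5], with trainable weights. We study it for $n\ge 3$ at the *capacity scale*
$$N\to\infty,\qquad K=\kappa M,\quad B=\beta M,\quad P=mB,\qquad \kappa,\beta>0\text{ and }m\in\mathbb N\text{ fixed}. \tag{1.4}$$

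For Gaussian patterns and a fixed number of steps, we prove the following.

- **Limiting dynamics.** SGD and Adam, scaled as in Table 1, converge to a closed scalar recursion at every learning rate (Theorem 1(a)).
- **Learning rate transfer.** The loss converges uniformly on compact sets of learning rates, so a rate tuned at one scale is asymptotically optimal at larger scales. For SGD the error is of order $1/N$ (Theorem 1(b,c)).
- **Dense memorization.** At small constant load, SGD learns order $N^{n-1}$ patterns in a bounded number of steps. No choice of weights memorizes a larger order (Theorem 2).

**Earlier work.** Hayou [6] proved learning rate transfer across width for linear networks on a fixed dataset, and Wen et al. [7] study how fast transfer occurs. Joint limits of model and data size have been derived by methods of statistical physics for deep linear networks [8] and for quadratic networks with width proportional to dimension [9]. Moniri and Hassani [10] analyze two gradient steps at such widths. At the capacity scale, Mimura et al. [11] derive the recall dynamics of a DenseAM with fixed Hebbian weights by generating functionals. We know of no earlier description of its training at this scale.

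**Structure for Rest of Article.** Section 2 states the prescription and the theorems. Section 3 writes the energy and the gradient in terms of two operations. Section 4 gives a limit theorem for computations built from these operations. The proofs are in the appendices.

## 2 HP Transfer Prescription at the Capacity Scale

### 2.1 Parameterization

The entries of $W_0$ and of the patterns are independent standard Gaussians, and $s_0,\sigma_\epsilon>0$. The patterns are split into $m$ fixed batches. Step $t$ uses a prescribed batch $\pi(t)$ and fresh noise, and has loss $\mathcal L_t$. Row counts are rounded down, while in scale factors $K$ and $B$ mean exactly $\kappa M$ and $\beta M$.

| Opt. | $s_1$ | $s_2$ | $\eta_W$ | $\epsilon_{\rm Adam}$ |
|---|---|---|---|---|
| SGD | $1/\sqrt N$ | $s_0/\sqrt K$ | $\eta_0K$ | – |
| Adam | $1/\sqrt N$ | $s_0/\sqrt K$ | $\eta_0$ | $\epsilon_0/K$ |

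**Table 1.** Parameterization of (1.3) in the regime (1.4). The exponents of $s_1,s_2,\eta_W$ are those proposed in [2] for $K\propto N$.

With $D_t=K\nabla\mathcal L_t(W_t)$, both optimizers take the entrywise form
$$W_{t+1}=W_t-\eta_0U_t(D_0,\dots,D_t). \tag{2.1}$$
For SGD, $U_t=D_t$. For Adam, $U_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon_0)$. Here $\epsilon_0>0$, and $\hat m_t,\hat v_t$ are the bias-corrected moving averages of $D_\tau$ and $D_\tau^2$, with fixed decay rates in $(0,1)$.

We evaluate the network after $T\ge1$ steps on all training patterns, with fresh noise:
$$\ell_N(\eta_0)=\frac1{2NP}\sum_{\mu=1}^P\|f_{W_T}(x^\mu+\epsilon^\mu)-x^\mu\|^2 .$$

### 2.2 Limiting Dynamics

Put $\lambda=s_0/\sqrt\kappa$. Let $w_0,x_1,\dots,x_m\sim\mathcal N(0,1)$ and $\varepsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$ be independent scalars, and let $g_t=\tanh(x_{\pi(t)}+\varepsilon_t)$. The limit is driven by four centered Gaussian processes $\chi,\zeta,\omega,\xi$, independent of each other and of these scalars. Write
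$$V_{t\tau}=\mathbb E[g_tg_\tau],\qquad C_{t\tau}=\mathbb E[w_tw_\tau],\qquad \mathcal R_{t\tau}=\mathbb E\frac{\partial w_t}{\partial\xi_\tau}.$$
A typical weight $w_t$ and a typical residual $r_t$ evolve by
$$
\begin{aligned}
j_t&=\chi_t+\kappa n\sum_{\tau<t}\mathcal R_{t\tau}C_{t\tau}^{n-1}q_\tau,\\
r_t&=\lambda\zeta_t-x_{\pi(t)}+\frac\lambda n\sum_{\tau<t}\frac{\partial j_t}{\partial\omega_\tau}\Big(V_{t\tau}^{n-1}r_\tau+(n-1)V_{t\tau}^{n-2}\,\mathbb E[r_\tau g_t]\,g_\tau\Big),\\
q_t&=\omega_t+\beta\sum_{\tau\le t}\frac{\partial r_t}{\partial\zeta_\tau}V_{t\tau}^{n-1}j_\tau,\\
h_t&=\xi_t+\sum_{\tau\le t}\frac{\partial q_t}{\partial\chi_\tau}C_{t\tau}^{n-1}w_\tau+(n-1)\sum_{\tau<t}\mathcal R_{t\tau}\,\mathbb E[q_tq_\tau]\,C_{t\tau}^{n-2}w_\tau,\\
w_{t+1}&=w_t-\eta_0U_t(d_0,\dots,d_t),\qquad d_t=\frac{\lambda n\kappa}{\beta}h_t .
\end{aligned}\tag{2.2}
$$
Derivatives are taken with all deterministic coefficients held fixed. The covariances are
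$$
\begin{gathered}
\mathbb E[\chi_t\chi_\tau]=\kappa C_{t\tau}^n,\qquad
\mathbb E[\zeta_t\zeta_\tau]=\mathbb E[j_tj_\tau]V_{t\tau}^{n-1},\qquad
\mathbb E[\xi_t\xi_\tau]=\mathbb E[q_tq_\tau]C_{t\tau}^{n-1},\\
\mathbb E[\omega_t\omega_\tau]=\frac\beta n\Big(\mathbb E[r_tr_\tau]V_{t\tau}^{n-1}+(n-1)\,\mathbb E[r_tg_\tau]\,\mathbb E[r_\tau g_t]\,V_{t\tau}^{n-2}\Big).
\end{gathered}\tag{2.3}
$$
Each line of (2.2) uses only quantities already defined, so there is no fixed point to solve. At the first step $h_0=\xi_0+\beta\lambda V_{00}^{n-1}w_0$ is nondegenerate. Hence the weights move by order one whenever $\eta_0>0$.

Let $\ell(\eta_0)$ be the average of $\frac12\mathbb E r_T^2$ over the $m$ choices of $\pi(T)$.

### 2.3 Transfer and Memorization

**Theorem 1.** *Fix $n\ge3$ and $T\ge1$. Train (1.3) by SGD or Adam as in Section 2.1, in the regime (1.4). Let $I\subset[0,\infty)$ be a compact interval.*

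*(a) For every $\eta_0\geq 0$ and every continuous $\psi$ of polynomial growth, we have the $L^2$ limits*
$$\frac1{KN}\sum_{k,i}\psi\big((W_0)_{ki},\dots,(W_T)_{ki}\big)\to\mathbb E\psi(w_0,\dots,w_T),\qquad \frac{\mathcal L_t(W_t)}N\to\frac12\mathbb Er_t^2\quad(t\le T).$$

*(b) The function $\ell$ is continuous, and $\sup_I|\ell_N-\ell|\to0$ in probability. If $\eta_N$ minimizes $\ell_N$ on $I$, then in probability*
$$\operatorname{dist}\big(\eta_N,\operatorname{argmin}_I\ell\big)\to0,\qquad \ell_{N'}(\eta_N)-\min_I\ell_{N'}\to0\qquad(N,N'\to\infty).$$

*(c) For SGD, $\ell$ is a polynomial and $\|\ell_N-\ell\|_{C^2(I)}=O_{\mathbb P}(1/N)$. Its minimizers on $[0,\infty)$ form a nonempty finite set of strictly positive numbers. If $\ell$ has a unique minimizer $\eta_*$ on $I$, which is interior and has $\ell''(\eta_*)>0$, then $\eta_N-\eta_*=O_{\mathbb P}(1/N)$.*

On unseen Gaussian patterns, no denoiser has expected loss per coordinate below $\ell_{\rm Bayes}=\sigma_\epsilon^2/(2+2\sigma_\epsilon^2)$. A smaller loss on the training patterns therefore means that they have been memorized.

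**Theorem 2.** *Fix $n\ge3$ and $\kappa,\sigma_\epsilon,\delta>0$.*

*(a) Let $m=1$. There are $T$, $s_0$ and $\beta_0>0$ such that, for every $0<\beta\le\beta_0$, SGD with $\eta_0=\beta/(n^2\kappa s_0^2)$ reaches $\ell_N(\eta_0)<\delta$ with probability tending to one.*

*(b) For any $K$ and $P$, the infimum of the evaluation loss over all $W$ has expectation at least $\big(1-\frac{M}{nP}\big)\ell_{\rm Bayes}$.*

## 3 Dynamics and Energy of the Multilinear DenseAM

Let $e_n$ be the elementary symmetric polynomial of degree $n$, and let $W_k$ denote row $k$ in this section. Set
$$E(x)=\sum_i\big(x_ig(x_i)-\log\cosh x_i\big)-\frac{s_0}{\sqrt{KM}}\sum_ke_n\big(W_k\odot g(x)\big).$$
Then $\partial_iE=g'(x_i)(x_i-f_i(x))$, so $E$ decreases along $\dot x=f(x)-x$. The model thus keeps both its energy and its tied weights. Since $e_n(a)$ is the coefficient of $z^n$ in $\prod_i(1+za_i)$, the energy and its gradient cost $O(nKN)$ operations per input.

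From now on $S$ denotes an $n$-subset of $[N]$. For vectors $a^1,\dots,a^d\in\mathbb R^N$ and a $d$-set $F\subset[N]$, put
$$[a^1,\dots,a^d]_F=\frac1{d!}\sum_{\text{orderings }(i_1,\dots,i_d)\text{ of }F}a^1_{i_1}\cdots a^d_{i_d}.$$
An *array* is a matrix with $N$ columns. A *coupling* is a vector $(J_S)$ indexed by $n$-sets. Define
$$
\begin{aligned}
\mathrm{Write}(A^1,\dots,A^n)_S&=M^{-1/2}\sum_k[A^1_k,\dots,A^n_k]_S,\\
\mathrm{Read}(J;A^1,\dots,A^{n-1})_{ki}&=M^{-1/2}\sum_{S\ni i}J_S\,[A_k^1,\dots,A_k^{n-1}]_{S\setminus i}.
\end{aligned}\tag{3.1}
$$
Both are multilinear and symmetric in their array arguments. They are adjoint:
$$\sum_SJ_S\,\mathrm{Write}(A^1,\dots,A^n)_S=\frac1n\sum_{k,i}A^1_{ki}\,\mathrm{Read}(J;A^2,\dots,A^n)_{ki}. \tag{3.2}$$

Let the rows of $X_{\pi(t)}$ be the current patterns, and let the rows of $G_t$ be the vectors $g(x^\mu+\epsilon^\mu)$. By the chain rule and (3.2), the forward and backward passes are exactly
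$$
\begin{aligned}
J_t&=\mathrm{Write}(W_t,\dots,W_t),& R_t&=\lambda\,\mathrm{Read}(J_t;G_t,\dots,G_t)-X_{\pi(t)},\\
Q_t&=\mathrm{Write}(R_t,G_t,\dots,G_t),& D_t&=\frac{\lambda n\kappa}\beta\,\mathrm{Read}(Q_t;W_t,\dots,W_t).
\end{aligned}\tag{3.3}
$$

## 4 Deriving HP Transfer at the Capacity Scale

### 4.1 Notations

Following Tensor Programs [12], we prove one limit theorem for a class of computations. Rows come in finitely many *groups*, and group $\alpha$ has $K_\alpha=\lfloor\rho_\alpha M\rfloor$ rows, with $\rho_\alpha>0$. In (3.3) the groups are the hidden neurons and the $m$ batches.

A *program* starts from finitely many independent standard Gaussian arrays, collectively called $u$. It has finitely many lines, which do not depend on $N$. Each line is one of the following:

- a Write or a Read whose arrays all lie in one group;
- a linear combination of couplings;
- an entrywise map $\phi$ of arrays in one group, where $\phi$ is $C^1$, satisfies $\phi(-z)=-\phi(z)$, and has a gradient of polynomial growth.

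We assign to each variable $z$ a scalar random variable $\bar z$. There is one probability space for each group and one for couplings. An input array becomes a copy of one of its entries. Linear combinations and entrywise maps act directly on the scalars.

For the other lines we drop the bars. For lists $a,b$ of $d$ scalars, let
$$\langle a,b\rangle=\frac1{d!}\sum_{\varpi\in\mathfrak S_d}\prod_{j}\mathbb E[a^jb^{\varpi(j)}],$$
and let $a^{-j}$ be the list without $a^j$. Each Write or Read line creates a centered Gaussian *field* on the space of its output. The fields on each space are jointly Gaussian and independent of $u$. For two lines in group $\alpha$,
$$\mathbb E\,\gamma[a]\gamma[b]=\rho_\alpha\langle a,b\rangle,\qquad\mathbb E\,\gamma[J;a]\gamma[J';b]=\mathbb E[JJ']\langle a,b\rangle. \tag{4.1}$$
Fields from different groups are independent. The outputs are
$$\mathrm{Write}(a)=\gamma[a]+\rho_\alpha\sum_j\sum_{\gamma=\gamma[J';b]}\mathbb E[\partial_\gamma a^j]\,\langle a^{-j},b\rangle\,J', \tag{4.2}$$
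$$
\begin{aligned}
\mathrm{Read}(J;a)=\gamma[J;a]&+\frac1n\sum_{\gamma=\gamma[b]}\partial_\gamma J\sum_l\langle a,b^{-l}\rangle\,b^l\\
&+\frac1{n-1}\sum_j\sum_{\gamma=\gamma[J';b]}\mathbb E[\partial_\gamma a^j]\,\mathbb E[JJ']\sum_l\langle a^{-j},b^{-l}\rangle\,b^l .
\end{aligned}\tag{4.3}
$$
The sums over $\gamma$ run over earlier lines in group $\alpha$. We call them *reaction terms*. These rules express each $\bar z$ as an explicit odd function $F_z(u,\gamma)$, and $\partial_\gamma$ differentiates that function. For a coupling, $F_z$ is linear in the fields.

### 4.2 Approach to HP Transfer

**Theorem 3.** *Let $n\ge3$, and let $A^1,\dots,A^d$ be arrays of group $\alpha$ in a program. For every continuous $\psi$ of polynomial growth,*
$$\frac1{K_\alpha N}\sum_{k,i}\psi(A^1_{ki},\dots,A^d_{ki})\to\mathbb E\psi(\bar A^1,\dots,\bar A^d)\quad\text{in }L^2 .$$

Besides training, this covers any fixed number of recall steps $x\mapsto f(x)$, since these are also programs. The proof has three parts.

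1. **Comparison with a tree (App. A).** The operations (3.1) live on a deterministic graph with many short cycles. For polynomial programs, a rank inequality over $\mathbb F_2$ shows that the cycles change moments by only $O(1/N)$. This step needs $n\ge3$. The inequality is of the same kind as Gurau's bound for colored tensor graphs [13].
2. **Solving the tree (App. B).** On a tree, message passing gives (4.1)–(4.3). The use of diagrams and messages follows work on matrix iterations [14, 15]. The resulting products of correlations and responses resemble those of mode-coupling theory [16].
3. **Non-polynomial maps (App. C and D).** To cover Adam, we bound the Jacobian of every Lipschitz program uniformly in $N$. We then pass from polynomials to general maps using (3.2).

Theorems 1 and 2 are deduced in App. E and F.

## Conclusion

Once self-interactions are removed, the scaling exponents of [2] give well-posed training and learning rate transfer at the scale where a DenseAM holds order $N^{n-1}$ patterns. The theorems concern a fixed number of steps, isotropic Gaussian data and the model (1.3). They do not cover softmax or $\mathrm{ReLU}^p$ activations, biases, or the regime $K\propto N$, and they give no rate for Adam. The largest load that training can memorize is a natural next question for the recursion (2.2).

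## A Comparison with a tree

In App. A and B the program is *polynomial*, meaning that its entrywise maps are odd polynomials. The inputs may be more general. The input vectors $u_{ki}$ are independent, and their law depends only on the group, is invariant under $u\mapsto-u$, and has all moments.

### A.1 The factor graph

The graph $\mathbb G$ has *array sites* $(k,i)$, *coupling sites* $S$, and *factors* $(k,S)$. The factor $(k,S)$ is adjacent to $S$ and to the $n$ sites $(k,i)$ with $i\in S$. An array site has $M$ factors. A coupling site has $K_\alpha$ factors from each group $\alpha$.

Let $\mathbb T$ be the infinite tree with the same types of vertices and the same degrees, with independent inputs at its array sites. Each operation in (3.1) is a sum over factors adjacent to one site, so programs also run on $\mathbb T$. On either graph, all sites of one type have the same law.

### A.2 A rank inequality

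**Lemma A.1.** *Consider a connected multigraph, loops allowed, with $v$ vertices and $e\ge1$ edges. Each edge is labeled by an $n$-set, with $n\ge3$. Suppose that the labels form a connected hypergraph on $c$ points. Suppose also that, at each vertex, the indicators of the labels on the incident edge-ends sum to zero over $\mathbb F_2$. Then*
$$(n-1)v+c\le(n-1)e+n. \tag{A.1}$$
*If equality holds, then at each vertex each label occurs on an even number of edge-ends.*

*Proof.* Consider the linear map on $\mathbb F_2^e$ that sends an edge to the indicator of its label. Its kernel contains the cut space, which has dimension $v-1$. Its rank $\varrho$ is therefore at most $e-v+1$.

Order the edges so that each label after the first meets the union of the earlier ones. Call a label *fresh* if it contains a new point. Fresh labels are linearly independent, so there are at most $\varrho$ of them. The first brings $n$ points and each later one brings at most $n-1$. Hence $c\le1+(n-1)\varrho$, which gives (A.1).

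In the case of equality, the fresh labels form a basis of the image, and each one after the first contains exactly one old point. Add $j$ distinct fresh labels in order. Each addition creates $n-1$ points of support and removes at most one. The sum thus has support at least $n+(j-1)(n-2)$, which exceeds $n$ for $j\ge2$. So every label equals a fresh label, and the distinct labels are linearly independent. The relation at each vertex then forces even multiplicities. ∎

### A.3 Moments

**Proposition A.2.** *Let $\psi$ be an even polynomial in arrays of one group, or a product of two couplings. There is a constant $c_\psi$ such that $\mathbb E\psi_s=c_\psi+O(1/N)$ at a site $s$ of either $\mathbb G$ or $\mathbb T$. In the array case, the average of $\psi_s$ over the sites of the group in $\mathbb G$ has variance $O(N^{-n})$.*

*Proof.* **Expansion.** Unrolling the program writes $\psi_s$ as a fixed finite linear combination of sums indexed by *diagrams*. A diagram is a finite tree of sites and factors, rooted at a site, with a monomial in the inputs at each array site. Each factor has its full set of $n+1$ sites. By induction over the lines, and because all maps are odd, a diagram has two properties:

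- Each coupling site has exactly two adjacent factors. So there are $2e$ factors, where $e$ is the number of coupling sites.
- At each array site, the number of adjacent factors has the parity of the degree of the monomial.

The sum runs over maps from the diagram to the graph that send the root to $s$, preserve types and adjacency, and are bijective on the sites around each factor. The summand is $M^{-e}$ times the product of the monomials evaluated at the image sites. Diagrams with $e=0$ contribute the same constant on both graphs, so assume $e\ge1$.

The expectation of the product of monomials is bounded, and depends only on which sites the map identifies. It vanishes unless the total degree at each image site is even. For a contributing map, every site is therefore adjacent to an even number of image factors, counted with multiplicity.

**On $\mathbb T$.** Every image factor has even multiplicity. Otherwise, take a factor of odd multiplicity farthest from the root; a child site of it would violate the parity condition. The image therefore has at most $e$ distinct factors. Maps with fewer contribute $O(1/M)$ in total.

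Each remaining map is a *folding* followed by an embedding. By a folding we mean a quotient of the diagram onto a tree in which every factor has exactly two preimages. For a given folding, the number of embeddings is $1+O(1/M)$ times
$$\prod_{\text{factors with an array parent}}(n-1)!\,M\ \prod_{\text{factors with a coupling parent}}n!\,K_\alpha, \tag{A.2}$$
where the products run over the folded tree and $\alpha$ is the group of the factor. Dividing by $M^e$ gives a constant plus $O(1/M)$.

**On $\mathbb G$.** Suppose a contributing map uses $v$ rows and $c$ columns. Form a multigraph on these rows with one edge for each coupling site of the diagram. The edge joins the rows of the two adjacent factors and is labeled by the image $S$ of the site.

Factors that share an array site share a row and a column. So both the multigraph and its label hypergraph are connected. The parity condition at the sites $(k,i)$ is the relation required in Lemma A.1 at the vertex $k$.

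There are finitely many patterns of coincidences among rows and columns. Each is realized by $O(N^{(n-1)v+c-n})$ maps. By (A.1), the patterns with strict inequality contribute $O(1/N)$.

In the case of equality, the lemma says that every image factor has even multiplicity. So there are at most $e$ distinct ones. Explore them from the root, where $(n-1)v+c$ starts at $n$. A factor reached through a coupling site adds at most one row and no column. A factor reached through an array site adds no row and at most $n-1$ columns. Either way, $(n-1)v+c$ grows by at most $n-1$.

Equality thus forces exactly $e$ distinct factors, each bringing a new row or $n-1$ new columns. In both cases the other $n$ sites of the factor are new. The map is therefore a folding followed by an embedding that uses new indices at every factor. Conversely, every such map gives equality. The number of these embeddings is $1+O(1/N)$ times (A.2). This proves the first claim.

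**Variance.** Take two diagrams with free roots and $2e$ factors in total. Two summands have zero covariance unless their images share an array site and the combined degree at each site is even. In that case Lemma A.1 applies to the union, the case $e=0$ being immediate. So there are $O(N^{(n-1)e+n})$ such pairs of maps. Dividing by $M^e(K_\alpha N)^2$ gives $O(N^{-n})$. ∎

The upper bounds in this proof use only absolute values. They remain valid if the sums are restricted to subsets of maps.

## B The limit on the tree

**Proposition B.1.** *The constant $c_\psi$ is the expectation of $\psi$ under the rules (4.1)–(4.3).*

*Proof.* **Messages.** We work on $\mathbb T$ and define messages line by line. Let $\gamma$ be the field of a Write or Read line. Let $s$ be a site of its output type, and let $\nu$ be an adjacent factor of its group. Define $m^\gamma_{\nu\to s}$ to be the summand of (3.1) at $\nu$, with each input $z$ at another site $s'$ replaced by $z_{s'\to\nu}$. For factors of other groups, set it to zero. Put
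$$\gamma_s=M^{-1/2}\sum_\nu m^\gamma_{\nu\to s},\qquad \gamma_{s\to\nu}=\gamma_s-M^{-1/2}m^\gamma_{\nu\to s},$$
$$\hat z_s=F_z(u_s,\gamma_s),\qquad z_{s\to\nu}=F_z(u_s,\gamma_{s\to\nu}).$$

The message $m_{\nu\to s}$ depends only on the branch behind $\nu$. For fixed $s$, these message vectors are independent of each other and of $u_s$, and identically distributed within a group. By induction they are symmetric in law, since each is linear in the messages from any one other site of $\nu$ and every $F_z$ is odd. Rosenthal's inequality then bounds all moments, again by induction.

By the central limit theorem, $(u_s,\gamma_s)$ and $(u_s,\gamma_{s\to\nu})$ converge with all moments to the input and independent Gaussian fields. Messages from distinct sites of a factor are independent. So the expectation of a product of two brackets $[a]_F[b]_F$ of messages tends to $\langle a,b\rangle$, and the limiting covariances are (4.1).

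It remains to prove that $\|z_s-\hat z_s\|_2\to0$ for every variable $z$. For arrays, all moments of both terms are bounded, so the convergence then holds in every $L^p$.

**One operation.** Taylor expansion gives, in every $L^p$,
$$\hat z_{s'}=z_{s'\to\nu}+M^{-1/2}\sum_\gamma(\partial_\gamma F_z)(u_{s'},\gamma_{s'\to\nu})\,m^\gamma_{\nu\to s'}+O(1/M).$$
Apply a Write or Read at $s$ to hatted inputs, and insert this expansion. The terms of order zero give the new field at $s$. The terms of order two and higher total $O(M^{-1/2})$.

The terms of order one have the form $M^{-1}\sum_\nu(\cdots)$. Each contains exactly one message from $s$, inside $m^\gamma_{\nu\to s'}$. Replace that message by the corresponding hatted variable, at a cost of $O(M^{-1/2})$. What multiplies it is an average over independent branches, to which the law of large numbers applies. To evaluate the limit we use
$$[a^1,\dots,a^d]_F=\frac1d\sum_{i\in F}a^j_i\,[a^{-j}]_{F\setminus i}=\frac1d\sum_{l}a^l_{i_0}[a^{-l}]_{F\setminus i_0},$$
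valid for any fixed $j$ and any fixed $i_0\in F$. There are three cases.

- *Write, with $a^j$ perturbed through $\gamma[J';b]$.* Each of the $n$ positions of $a^j$ has weight $1/n$ and gives $\mathbb E[\partial_\gamma a^j]\langle a^{-j},b\rangle\hat J'$. There are $K_\alpha\sim\rho_\alpha M$ factors. This is the reaction term of (4.2).
- *Read, with $J$ perturbed through $\gamma[b]$.* The message is the bracket of $b$, in which $b^l$ sits at $s$ with weight $1/n$. The other sites give $\langle a,b^{-l}\rangle$. This is the first reaction term of (4.3).
- *Read, with $a^j$ perturbed through $\gamma[J';b]$.* The positions of $a^j$ have total weight one. In the message, $b^l$ sits at $s$ with weight $1/(n-1)$. The coupling site gives $\mathbb E[JJ']$, and the remaining $n-2$ sites give $\langle a^{-j},b^{-l}\rangle$. This is the second reaction term of (4.3).

So if $y=\mathrm{Op}(z^1,\dots,z^n)$ is a Write or Read line, then $\mathrm{Op}(\hat z^1,\dots,\hat z^n)-\hat y\to0$ in $L^2$.

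**Propagation of errors.** By symmetry, on $\mathbb T$ as on $\mathbb G$,
$$\mathbb E\big[J\cdot\mathrm{Write}(A^1,\dots,A^n)\big]=\frac{K_\alpha}M\,\mathbb E\big[A^1\cdot\mathrm{Read}(J;A^2,\dots,A^n)\big]. \tag{B.1}$$
Here each product is taken at a single site. Both sides equal $K_\alpha M^{-1/2}$ times the expectation of $J\,[A^1,\dots,A^n]$ at one factor.

By multilinearity, $y-\mathrm{Op}(\hat z^1,\dots,\hat z^n)$ is a sum of $n$ terms. Each term $Y$ is the operation with an error $\Delta=z^j-\hat z^j$ in one slot. By (B.1) and symmetry in the array slots,
$$\mathbb EY^2\le C\,|\mathbb E[\Delta Y']|\le C\|\Delta\|_2\|Y'\|_2,$$
where $Y'$ is a Write or Read of $Y$ and the other inputs.

Hatted variables expand into diagrams with the same parity properties, summed over the maps that never send a factor to the image of the factor preceding it. So $\|Y'\|_2=O(1)$ by the remark after Proposition A.2. Hence $\Delta\to0$ implies $Y\to0$. Linear combinations and polynomial maps also preserve vanishing errors, the latter by the moment bounds. Induction over the lines completes the proof. ∎

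Odd moments of arrays vanish by symmetry. Thus, for polynomial programs on $\mathbb G$, all joint moments of arrays in one group and all second moments of couplings converge to those of the barred variables.

## C Stability of general programs

We return to $\mathbb G$ with Gaussian inputs. We write $\|z\|_p$ for the $L^p$ norm of one entry of $z$.

**Proposition C.1.** *For every program variable $z$ and every $p<\infty$, $\sup_N\|z\|_p<\infty$. If $\psi$ is $C^1$ and Lipschitz, the variance of the average in Theorem 3 tends to zero.*

We use three standard facts.

**(i) Pisier's inequality** [17]. Let $F$ be a $C^1$ map from a Euclidean space to a finite-dimensional normed space, with derivative of polynomial growth. For independent standard Gaussian vectors $u,u'$ and $p\ge1$,
$$\mathbb E\|F(u)-\mathbb EF\|^p\le(\pi/2)^p\,\mathbb E\|DF(u)u'\|^p .$$

**(ii) Gaussian domination.** Let $Y$ be a centered Gaussian vector with covariance at most $L^2I$, and let $Z$ be standard Gaussian. For any seminorm, $(\mathbb E\|Y\|^p)^{1/p}\le C_pL\,\mathbb E\|Z\|$. Indeed, $LZ$ has the law of $Y$ plus an independent centered Gaussian. Now apply Jensen's inequality and the equivalence of Gaussian moments.

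**(iii) Gaussian matrix norms** [18, Corollary 2.2 and Lemma 2.5]. Let $Y$ be a centered Gaussian matrix with both dimensions at most $d$, where $d\geq 2$. Then
$$\mathbb E\|Y\|\le C\Big(\|\mathbb EYY^\top\|^{1/2}+\|\mathbb EY^\top Y\|^{1/2}+\|\mathrm{Cov}(Y)\|^{1/2}\log^{3/2}d\Big),$$
where $\mathrm{Cov}(Y)$ is the covariance matrix of the entries.

### C.1 Lipschitz programs

Suppose every entrywise map has Lipschitz constant at most $L\ge1$. Write $X\lesssim a$ if, for each $p$, the $L^p$ norm of $X$ is at most $CL^ca$, with $C,c$ independent of $N$ and $L$. We show by induction that each variable has Jacobian $\|D_uz\|_{\rm op}\lesssim1$, in the unnormalized Euclidean norms.

Flipping the sign of column $i$ in all inputs flips column $i$ of every array and every $J_S$ with $i\in S$. It changes nothing else. Hence all variables are centered, and so are products of array entries from distinct columns.

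For variables that satisfy the induction hypothesis, (i) and (ii) now give
$$|z_s|\lesssim1,\qquad\max_k|A_k|\lesssim\sqrt N,\qquad \|J\|_{\rm inj}:=\sup_{|v^1|,\dots,|v^n|\le1}\sum_SJ_S[v^1,\dots,v^n]_S\lesssim\sqrt N. \tag{C.1}$$
For a standard Gaussian $J$, the last bound follows from a net argument.

Next, let $\Phi(A^1,\dots,A^d)$ be the matrix with rows $k$, columns indexed by tuples of distinct indices $(i_1,\dots,i_d)$, and entries $\prod_jA^j_{ki_j}$. We claim that
$$\|\Phi(A^1,\dots,A^d)\|_{\rm op}\lesssim\sqrt M\qquad(0\le d\le n-1). \tag{C.2}$$
For $d=0$ the matrix is a column of ones, and the claim holds. For $d\ge1$ it is centered, so (i) applies. Its derivative in the direction $u'$ is a sum of $d$ terms. The $j$th is a column submatrix of the matrix with rows $(DA^ju')_k\otimes\varphi_k$, where the $\varphi_k$ are the rows of $\Phi'=\Phi(A^{-j})$.

Condition on $u$ and apply (ii). It suffices to bound the matrix $Y$ with rows $Z_k\otimes\varphi_k$, for a standard Gaussian array $Z$. We have
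$$\mathbb EYY^\top=N\operatorname{diag}(|\varphi_k|^2),\qquad\mathbb EY^\top Y=I_N\otimes\Phi'^\top\Phi',\qquad\|\mathrm{Cov}(Y)\|=\max_k|\varphi_k|^2 .$$
By (C.1), $\max_k|\varphi_k|^2\lesssim N^{d-1}\le CM/N$. So (iii) and induction on $d$ prove (C.2).

We can now bound a Write or Read as a linear map of each single argument.

- As a map of $A^1$, Write averages entries of $M^{-1/2}(A^1)^\top\Phi(A^2,\dots,A^n)$ over orderings. Its norm is $\lesssim1$ by (C.2).
- As a map of $J$, Read is $n$ times the adjoint of such a map, by (3.2).
- As a map of $A^1$, Read is block diagonal over rows. Block $k$ has norm at most $nM^{-1/2}\|J\|_{\rm inj}\prod_{j=2}^{n-1}|A_k^j|$. By (C.1), the maximum over $k$ is $\lesssim1$.

The chain rule and Hölder's inequality complete the induction.

### C.2 Removing the Lipschitz assumption

For $\Lambda\ge1$, choose a smooth, odd, 1-Lipschitz function that is the identity on $[-\Lambda,\Lambda]$ and is bounded by $2\Lambda$. Apply it to every argument of every entrywise map, and call the resulting variables $z^\Lambda$. The bounds of C.1 hold for them, with constants polynomial in $\Lambda$. We claim that, uniformly in $N$,
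$$\|z^\Lambda-z\|_p\le C_{p,q}\Lambda^{-q}\qquad\text{for all }p,q. \tag{C.3}$$
Taking $\Lambda=1$ then bounds the moments of $z$.

We argue by induction over the lines. Linear combinations are immediate. For an entrywise line $y=\phi(z)$,
$$|y^\Lambda-y|\le C\Lambda^c|z^\Lambda-z|+C(1+|z|)^c\,\mathbf 1_{|z|>\Lambda},$$
and (C.3) follows from the induction hypothesis.

For a Write or Read line, expand $y^\Lambda-y^{2\Lambda}$ by multilinearity. Every variable has order $N^n$ entries, so the operator bounds of C.1 give
$$\|y^\Lambda-y^{2\Lambda}\|_2\le C\Lambda^c\max_j\|(z^j)^\Lambda-(z^j)^{2\Lambda}\|_4\le C_q\Lambda^{-q}.$$
All higher norms of this difference grow at most polynomially in $\Lambda$. By interpolation, the same bound holds in every $L^p$. For fixed $N$, $y^\Lambda\to y$ pointwise as $\Lambda\to\infty$. Summing over $\Lambda,2\Lambda,4\Lambda,\dots$ proves (C.3).

Finally, the Gaussian Poincaré inequality shows that the average of $\psi$ over the truncated arrays has variance at most $C\Lambda^cN^{-n}$. It is within $C/\Lambda$ of the original average in $L^2$. Let $N\to\infty$ and then $\Lambda\to\infty$. This proves Proposition C.1. ∎

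## D Proof of Theorem 3

We consider all programs on the given inputs together. Any finitely many can be concatenated, and the rules (4.1)–(4.3) are consistent under concatenation.

**The limiting operations are bounded.** The rules (4.2) and (4.3) are multilinear up to almost sure equality. They satisfy
$$\|\mathrm{Op}(\bar z^1,\dots,\bar z^n)\|_2\le C\prod_j\|\bar z^j\|_2, \tag{D.1}$$
with $C$ depending only on $n$ and the $\rho_\alpha$.

To see this, attach to each field $\gamma$ the tensor $\theta_\gamma$ of its inputs, symmetrized over the arrays. By (4.1), within a group the map $\theta_\gamma\mapsto\gamma$ is a constant multiple of an isometry. This bounds the new field. Up to a constant, each reaction term is a contraction of $\sum_\gamma\mathbb E[\partial_\gamma\bar z^j]\theta_\gamma$ with the other inputs. By Gaussian integration by parts, $\sum_\gamma\mathbb E[\partial_\gamma\bar z^j]\gamma$ is the orthogonal projection of $\bar z^j$ onto the span of those fields. Its norm is at most $\|\bar z^j\|_2$, which proves (D.1).

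**Approximation by polynomial programs.** Fix a free ultrafilter $\mathcal U$ on the values of $N$. For variables of the same type, set $(y,z)=\lim_{\mathcal U}\mathbb E[y_sz_s]$. This is finite by Proposition C.1. Quotient by null vectors and complete, to obtain a Hilbert space $\mathcal H$ for each type. By App. B, the map $z\mapsto\bar z$ is an isometry on variables of polynomial programs.

We claim that for every variable $y$ there are variables $y_p$ of polynomial programs such that
$$y_p\to y\ \text{ in }\mathcal H,\qquad\bar y_p\to\bar y\ \text{ in }L^2. \tag{D.2}$$
We use induction over the lines. Inputs and linear combinations are immediate.

*Write and Read.* Let $y=\mathrm{Op}(z^1,\dots,z^n)$ and $y_{\mathbf p}=\mathrm{Op}(z^1_{p_1},\dots,z^n_{p_n})$. By (D.1), $\bar y_{\mathbf p}\to\bar y$ as $\min_jp_j\to\infty$. By the isometry, $y_{\mathbf p}$ converges to some $y_*\in\mathcal H$.

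Let $z$ be any program variable of the same type as $y$. By (B.1), the pairing $(z,\mathrm{Op}(\cdots))$ is continuous in each slot when the other slots are fixed program variables. Sending $p_n,\dots,p_1$ to infinity one at a time therefore gives $(z,y_*)=(z,y)$. Program variables are dense in $\mathcal H$, so $y_*=y$.

*Entrywise maps.* Let $y=\phi(z)$, where $z$ is a list of arrays. By the moment bounds, we may replace $\phi$ by an odd Lipschitz map with arbitrarily small error in both norms of (D.2). We may then replace $z$ by its approximant $z_p$.

In the polynomial program for $z_p$, subtract from each Read output its reaction terms, using the numerical coefficients of (4.3). Call the resulting arrays $\Gamma$. Then $\bar\Gamma=\gamma$, and $z_p=F(u,\Gamma)$ holds exactly, for the same polynomial $F$ as in the limit.

By App. B, the moments of $(u,\Gamma)$ converge to those of the Gaussian vector $(u,\gamma)$. Hence so do the expectations of continuous functions of polynomial growth. Choose an odd polynomial $Q$ close to $\phi\circ F$ in $L^2$ of this Gaussian law. Then $Q(u,\Gamma)$ approximates $y$ in both norms. This proves (D.2).

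**Conclusion.** For bounded Lipschitz $\psi$, (D.2) and the polynomial case give $\lim_{\mathcal U}\mathbb E\psi(A_s)=\mathbb E\psi(\bar A)$. Since $\mathcal U$ is arbitrary, the ordinary limit exists. Proposition C.1 gives $L^2$ convergence of the empirical averages for smooth, compactly supported $\psi$. Its moment bounds extend this to continuous $\psi$ of polynomial growth. ∎

## E Learning rate transfer: proof of Theorem 1

**Part (a).** The map $\tanh$ and the maps $U_t$ are odd, $C^1$ and Lipschitz. For Adam this holds because $\sqrt{\hat v_t}$ is a Euclidean norm of $(d_0,\dots,d_t)$, $\hat m_t$ is linear, and $\epsilon_0>0$. So (2.1) and (3.3) form a program.

Name the fields of the four operations in (3.3) $\chi_t,\zeta_t,\omega_t,\xi_t$, in that order. The variables $g_t$ depend on no field. Substituting in (4.1)–(4.3) gives (2.2)–(2.3). The restriction to a common batch is automatic there, because $V_{t\tau}=0$ when $\pi(t)\ne\pi(\tau)$ and $n\ge3$. Now apply Theorem 3.

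**Part (b).** Applying (a) to each choice of $\pi(T)$ gives $\ell_N(\eta_0)\to\ell(\eta_0)$ for each $\eta_0$.

Differentiate the program in $\eta_0$. By App. C.1, the derivative of each line with respect to its arguments has operator norm bounded in every $L^p$. The only source terms are the arrays $U_t$, whose entries have bounded moments. These bounds are uniform in $N$ and in $\eta_0\in I$. Hence $\sup_{N}\sup_I\mathbb E\,\ell_N'(\eta_0)^2<\infty$.

It follows that $\ell$ is Lipschitz on $I$. Moreover,
$$|\ell_N(\eta)-\ell_N(\eta')|^2\le|\eta-\eta'|\int_I\ell_N'^2,$$
and the integral is bounded in probability. Convergence on finite grids therefore implies uniform convergence. Both statements about $\eta_N$ follow from uniform convergence and the continuity of $\ell$.

**Part (c).** Treat the arrays $X$ and $G_t$ as inputs. Their entries are jointly symmetric, so SGD is a polynomial program in the sense of App. A. Propositions A.2 and B.1 give $\|\ell_N(\eta_0)-\ell(\eta_0)\|_{L^2}=O(1/N)$ for each $\eta_0$. The function $\ell_N$ is a polynomial whose degree is bounded independently of $N$. Lagrange interpolation shows that $\ell$ is a polynomial and gives the $C^2$ estimate.

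We next show that $\ell'(0)<0$. Let $\mathcal D_b$ be the gradient at $W_0$ of the loss on batch $b$, averaged over the noise. Let $\mathcal D$ be the mean of the $\mathcal D_b$. The evaluation noise is fresh and the batches are exchangeable, so
$$\mathbb E\ell_N'(0)=-\frac KN\sum_{t<T}\mathbb E\langle\mathcal D,\mathcal D_{\pi(t)}\rangle=-\frac{TK}N\,\mathbb E\|\mathcal D\|_F^2\le-T\Big(\frac{\mathbb E\langle\mathcal D,W_0\rangle}N\Big)^2 .$$
The last step is the Cauchy–Schwarz inequality. The network is homogeneous of degree $n$ in $W$, and has mean zero over $W_0$. Euler's identity therefore gives $\mathbb E\langle\mathcal D,W_0\rangle/N\to ns_0^2V_{00}^{n-1}>0$. So $\ell'(0)<0$.

Thus $\ell$ is a nonconstant polynomial that is nonnegative on $[0,\infty)$. It tends to infinity, and its minimizers on $[0,\infty)$ are finitely many and positive.

Under the final hypothesis of (c), $\eta_N\to\eta_*$, and $\ell_N'(\eta_N)=0$ with probability tending to one. Then $\ell'(\eta_N)=O_{\mathbb P}(1/N)$, and $\ell''(\eta_*)>0$ gives the rate. ∎

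## F Memorization: proof of Theorem 2

**Part (a).** Write the SGD step as $w_{t+1}=w_t-\theta h_t$. The chosen $\eta_0$ gives $\theta=1/(\lambda\kappa n)$, which does not depend on $\beta$. For fixed $\lambda$ and $\theta$, all covariances and coefficients in (2.2)–(2.3) are polynomials in $\beta$. It is therefore enough to make $\mathbb Er_T^2<2\delta$ at $\beta=0$, and then use continuity in $\beta$ and Theorem 1.

At $\beta=0$, the fields $\omega$ and $\xi$ have variance zero, $q_t=\omega_t$ and $h_t=\xi_t$. Hence, for $\tau<t$,
$$C_{t\tau}=1,\qquad\mathcal R_{t\tau}=-\theta,\qquad\frac{\partial j_t}{\partial\omega_\tau}=-\frac1\lambda .$$
The covariance of $\zeta$ is $\kappa V_{t\tau}^{n-1}$, which does not depend on $\lambda$.

Let $H$ be the $L^2$ space containing $x=x_1$, the $g_t$ and the $\zeta_t$. Let $\Pi_t:\mathrm{Sym}^n(H)\to H$ be contraction with $g_t^{\otimes(n-1)}$. Since $|g_t|\le1$, we have $\|\Pi_t\|\le1$. The second line of (2.2) becomes
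$$r_t=\lambda\zeta_t-x-\sum_{\tau<t}\Pi_t\Pi_\tau^*r_\tau .$$
Its solution is affine in $\lambda$, so we first set $\lambda=0$.

The number $a=\mathbb E[xg_t]$ is positive and does not depend on $t$. So $\Theta_*=x^{\otimes n}/a^{n-1}$ satisfies $\Pi_t\Theta_*=x$ for every $t$. Put $\Theta_t=-\sum_{\tau<t}\Pi_\tau^*r_\tau$. Then $r_t=\Pi_t(\Theta_t-\Theta_*)$, and
$$\|\Theta_{t+1}-\Theta_*\|^2=\|\Theta_t-\Theta_*\|^2-2\|r_t\|^2+\|\Pi_t^*r_t\|^2\le\|\Theta_t-\Theta_*\|^2-\|r_t\|^2 .$$
Hence $\sum_t\mathbb Er_t^2\le a^{-2(n-1)}$. Choose $T\geq 1$ with $\mathbb Er_T^2<\delta$. Then choose $\lambda>0$, and so $s_0$, small enough that $\mathbb Er_T^2<2\delta$.

**Part (b).** Condition on the noisy evaluation inputs. The array of patterns is then a known array plus independent Gaussian entries of variance $2\ell_{\rm Bayes}$. By (3.3), the array of outputs is linear in $J$. For every $W$, it lies in one subspace that is determined by the inputs and has dimension at most $\binom Nn=NM/n$. The expected squared distance from the patterns to this subspace is at least $2\ell_{\rm Bayes}(NP-NM/n)$. Divide by $2NP$. ∎
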